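\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathit{reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How Many Solutions Are Needed to Approximate Min-Max Regret under Variable-Sized Uncertainty?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robust optimization with variable-sized uncertainty, one looks for a short list that contains a good solution for every size of the uncertainty set. For min-max problems with $n$ binary variables, Chassein and Goerigk showed that one solution suffices if cost intervals grow proportionally to the nominal costs, and that $n$ solutions suffice if they all grow at the same rate. We determine how far these bounds carry over to min-max regret.

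The nominal solution is known to be a $2$-approximation for all sizes. We prove that for every fixed factor $1<\alpha<2$, the shortest list of $\alpha$-approximate solutions has worst-case length
\[ \Big(\frac12+o(1)\Big)\,\frac{n\log n}{\log\frac{2\alpha-1}{2-\alpha}}, \]
for proportional, constant and arbitrary growth alike. We obtain a corresponding sharp formula for weighted $p$-norm balls with $p>1$, and the order $\Theta(n\log n)$ for general ellipsoids. For shortest paths with $M$ arcs and nonnegative nominal costs, $O(M)$ paths suffice for every centrally symmetric convex shape, and this order is attained under proportional growth.
\end{abstract}

\section{Introduction}

Min-max and min-max regret are the two standard criteria in robust combinatorial optimization (see the survey \cite{ABV09}). Both start from a nominal problem
\[ (\mathsf P)\qquad \min\{\hat c^tx : x\in\X\subseteq\{0,1\}^n\} \]
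with $\hat c\ge0$, and from a set of possible cost vectors. Chassein and Goerigk \cite{CG18a} proposed to fix only the shape $B$ of this set, to consider
\[ \cU_\lambda=\{\hat c\}+\lambda B\qquad(\lambda\ge0), \]
and to offer the decision maker a list that contains a robust solution for each $\lambda$. For the min-max criterion, they bounded the length of this list for several shapes. It is $1$ for \emph{proportional growth}, $B=\prod_i[-\hat c_i,\hat c_i]$, and at most $n$ for \emph{constant growth}, $B=[-1,1]^n$.

For the regret
\[ \reg(x,\lambda)=\max_{c\in\cU_\lambda}\Big(c^tx-\min_{y\in\X}c^ty\Big) \]
they studied the nominal solution only, and found that it can lose and later regain optimality as $\lambda$ grows. Their sequel \cite{CG18b} replaces the list by one solution with small average regret. In this paper we ask whether short lists exist for regret if we accept a loss by a factor $\alpha\ge1$. Let $r(\lambda)=\min_{x\in\X}\reg(x,\lambda)$. We say that $x$ \emph{covers} $\lambda$ if $\reg(x,\lambda)\le\alpha r(\lambda)$. A set of solutions that together cover all $\lambda\ge0$ is an \emph{$\alpha$-cover}. Throughout, a \emph{shape} is a nonempty compact convex set with $B=-B$, and logarithms have base $2$.

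A nominal solution is a $2$-cover on its own. This follows from Kasperski and Zieli\'nski \cite{KZ06} for intervals and from Conde \cite{Con12} for symmetric sets. Hardness results for smaller factors, such as \cite{KZ26}, concern the time needed for one fixed size and say nothing about the length of a list. Approximating sets in multicriteria and parametric optimization are usually built from geometric grids \cite{PY00,BHRTV22}. A grid also gives an $\alpha$-cover here, but its size depends on the numerical range of the data. We are not aware of earlier bounds on $\alpha$-covers with $1<\alpha<2$ in terms of $n$.

Our main result concerns \emph{weighted $p$-balls}
\[ B=\{(d_1\xi_1,\dots,d_n\xi_n):\|\xi\|_p\le1\},\qquad d\ge0. \]
For $p=\infty,2,1$ these are the hyperboxes and the generalized Euclidean and Manhattan balls of \cite{CG18a}. Let $K_p(n,\alpha)$ be the size of a smallest $\alpha$-cover in the worst case over $\X$, $\hat c$ and $d$, and put
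\[ \kappa=2^{1-1/p},\qquad q(\kappa,\alpha)=\frac{\kappa\alpha-1}{\kappa-\alpha}. \]
We show that $K_p(n,\alpha)=1$ for $\alpha\ge\kappa$, and that for fixed $p$ and fixed $1<\alpha<\kappa$,
\[ K_p(n,\alpha)=\Big(\frac12+o(1)\Big)\frac{n\log n}{\log q(\kappa,\alpha)}\qquad(n\to\infty). \]
The lower bound holds both for $d=\hat c$ and for $d=(1,\dots,1)$. Hence neither of the two min-max bounds above extends to regret with any factor below $2$. On the other hand, $O(n\log n)$ solutions achieve every fixed factor above $1$, whatever the shape. Table~\ref{tab} gives an overview. All bounds concern the size of covers, and we make no claim about the time needed to find them.

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c}
Shape & Threshold & General $\X$ & Shortest path\\ \hline
Generalized Manhattan & $1$ & -- & --\\[1ex]
Generalized Euclidean & $\sqrt2$ & $\sim\frac12 n\log n\big/\log\frac{\sqrt2\alpha-1}{\sqrt2-\alpha}$ & $\Theta(M)$\\[1ex]
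Hyperbox & $2$ & $\sim\frac12 n\log n\big/\log\frac{2\alpha-1}{2-\alpha}$ & $\Theta(M)$\\[1ex]
Ellipsoid, or arbitrary shape & $2$ & $\Theta(n\log n)$ & $\Theta(M)$
\end{tabular}
\caption{Worst-case size of a smallest $\alpha$-cover for fixed $\alpha$ strictly between $1$ and the threshold. From the threshold on, one solution suffices. $M$ is the number of arcs.}\label{tab}
\end{table}

The quantity $\frac12n\log n$ has a known origin: it is asymptotically the largest number of binary orders of magnitude met by the subset sums of $n$ real numbers. The upper bound goes back to Goemans (see \cite{Rad98}). The matching Fourier construction is due to Goldmann and is related to H\aa stad's work on threshold weights \cite{Has94}; see \cite{GGJ17} for both bounds. Lemmas~\ref{lem:scales} and~\ref{lem:fourier} are variants of these results, which we prove in the form we need. Our contribution is to determine how many solutions the regret problem needs per order of magnitude.

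Section~\ref{sec:general} gives an upper bound for all shapes. Section~\ref{sec:balls} contains the sharp bound and all lower bounds, and Section~\ref{sec:con} lists open questions.

\section{Variable-Sized Min-Max Regret}
\label{sec:general}

\subsection{General Discussion}

Fix an optimal solution $\hat x$ of $(\mathsf P)$. Define the \emph{gap} of a solution and the \emph{distance} between two solutions by
\[ g(x)=\hat c^t(x-\hat x)\ge0,\qquad \delta(x,y)=\max_{b\in B}b^t(x-y). \]
The distance is nonnegative and symmetric, and it satisfies the triangle inequality. Exchanging two maxima gives
\begin{equation}\label{eq:reg}
\reg(x,\lambda)=g(x)+\max_{y\in\X}\big(\lambda\delta(x,y)-g(y)\big).
\end{equation}
We call a maximizer $y$ a \emph{worst alternative} for $x$ at $\lambda$. The functions $\reg(x,\cdot)$ and $r$ are continuous and nondecreasing. Write $\rho(\lambda)=\reg(\hat x,\lambda)$. The choice $y=\hat x$ and the triangle inequality, respectively, yield
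\begin{equation}\label{eq:basic}
g(x)+\lambda\delta(x,\hat x)\le\reg(x,\lambda),\qquad \rho(\lambda)\le\reg(x,\lambda)+\lambda\delta(x,\hat x).
\end{equation}

For a weighted $p$-ball we have $\delta(x,y)=\|(d_i(x_i-y_i))_i\|_{p^*}$, where $1/p+1/p^*=1$. In each coordinate where $y$ and $y'$ differ, $x$ differs from one of them. Therefore
\begin{equation}\label{eq:kappa}
\delta(y,y')\le\big\|\big(\delta(x,y),\delta(x,y')\big)\big\|_{p^*}\le\kappa\max\{\delta(x,y),\delta(x,y')\}.
\end{equation}
The first part of the next lemma is the result of \cite{KZ06,Con12}.

\begin{lemma}\label{lem:nominal}
For every shape, $\rho\le2r$. For weighted $p$-balls, $\rho\le\kappa r$.
\end{lemma}
\begin{proof}
Let $x$ be optimal at $\lambda$ and let $r=r(\lambda)$. The first claim follows from \eqref{eq:basic}. For every $y$ we have $\lambda\delta(x,\hat x)\le r$ and $\lambda\delta(x,y)\le r+g(y)$. By \eqref{eq:kappa}, $\lambda\delta(\hat x,y)\le\|(r,r+g(y))\|_{p^*}\le\kappa r+g(y)$. This gives the second claim.
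\end{proof}

Next we bound the number of orders of magnitude among distances and gaps. The determinant argument in part (b) follows the elliptical potential method from online learning, see \cite{APS11}.

\begin{lemma}\label{lem:scales}
\begin{enumerate}
\item[(a)] Let $d\ge0$ and $1\le p^*\le\infty$. The positive values of $\|(d_iz_i)_i\|_{p^*}$ for $z\in\{0,1\}^n$ lie in at most $n$ intervals of the form $[t,2t]$.
\item[(b)] Let $Q\ge2$. The positive gaps lie in at most
\[ n+\frac{n\log n+O(n\log\log n)}{2\log Q} \]
intervals of the form $[t,Qt]$. The implied constant is absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the intervals greedily from the left, each starting at a value that occurs. Let $t_1<\dots<t_m$ be their left endpoints.

(a) Let $z_k$ have value $t_k$. Since $t_{k+1}>2t_k$, we have $t_k>t_1+\dots+t_{k-1}$. So the support of $z_k$ is not contained in the union of the earlier supports, and $m\le n$.

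(b) Write $t_k=\hat c^tz_k$ with $z_k\in\{-1,0,1\}^n$. In the matrix with rows $z_k$, keep only a maximal independent set of columns, say $n'$ of them. For the shortened rows we still have $t_k=c^tz_k$ for some $c\in\R^{n'}$. Call a row \emph{basic} if it is not in the span of the earlier rows. There are $n'$ basic rows. The sum $V$ of the matrices $z_jz_j^t$ over these rows is integral and positive definite, so $\det V\ge1$.

Now add the remaining matrices $z_kz_k^t$ to $V$, in order of increasing $k$. Just before $z_k$ is added, put $\theta_j=z_j^tV^{-1}z_k$ for each row $j$ present in $V$. Then $\sum_j\theta_jz_j=z_k$ and $\|\theta\|_2^2=z_k^tV^{-1}z_k$. We have $\theta_j=0$ for $j>k$, as otherwise the largest such $j$ with $\theta_j\neq0$ would not be basic. By the Cauchy--Schwarz inequality,
\[ t_k=\sum_{j<k}\theta_jt_j\le\|\theta\|_2\,\frac{t_k}{\sqrt{Q^2-1}}. \]
Adding $z_kz_k^t$ thus multiplies $\det V$ by $1+\|\theta\|_2^2\ge Q^2$. At the end all diagonal entries are at most $m$, so Hadamard's inequality gives $\det V\le m^n$. Hence $m\le n+n\log m/(2\log Q)$. This first shows $m=O(n\log n)$, and then the claim.
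\end{proof}

\subsection{Arbitrary Shapes}
\label{sec:arbitrary}

Let $\alpha=1+\eps$ with $0<\eps<1$. The function
\[ \sigma(\lambda)=\rho(\lambda)/\lambda=\max_{y\in\X}\big(\delta(\hat x,y)-g(y)/\lambda\big) \]
is nondecreasing for $\lambda>0$. For each $s=2^j$ with $j\in\mathbb Z$, we call the interval
\[ J_s=\{\lambda>0:s\le\sigma(\lambda)<2s\} \]
a \emph{phase}. If $x$ is optimal at $\lambda\in J_s$, then Lemma~\ref{lem:nominal} and \eqref{eq:basic} give
\begin{equation}\label{eq:phase}
s\lambda/2\le r(\lambda)\le2s\lambda,\qquad\delta(x,\hat x)\le2s,\qquad g(x)\le2s\lambda.
\end{equation}
Call $\lambda$ \emph{critical} if $\hat x$ does not cover it. Then $\rho(\lambda)>0$, so $\lambda$ lies in a phase, which we also call critical.

\begin{lemma}\label{lem:phases}
If the positive gaps lie in $m$ intervals $[t,2t]$, there are $O((m+1)\log(2/\eps))$ critical phases. For weighted $p$-balls, there are $O(n\log(2/\eps))$ critical phases.
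\end{lemma}
\begin{proof}
For each critical $\lambda$, choose an optimal solution $x_\lambda$. As $\rho(\lambda)-r(\lambda)>\eps\rho(\lambda)/2$, we get from \eqref{eq:basic} that
\[ \eps\sigma(\lambda)/2<\delta(x_\lambda,\hat x)\le\sigma(\lambda),\qquad g(x_\lambda)\le\lambda\sigma(\lambda). \]
Together with Lemma~\ref{lem:scales}(a), this proves the second claim.

For the first claim, divide the critical sizes into $m+1$ classes, according to whether $g(x_\lambda)$ is zero or which interval contains it. If $\lambda$ and $\mu$ are in the same class, then $g(x_\mu)\le2g(x_\lambda)$, and so
\[ \eps\sigma(\mu)/2<\delta(x_\mu,\hat x)\le\sigma(\lambda)+g(x_\mu)/\lambda\le3\sigma(\lambda). \]
Thus $\sigma$ varies by a factor of at most $6/\eps$ on each class.
\end{proof}

The \emph{width} of an interval $I\subseteq(0,\infty)$ is $|I|=\log(\sup I/\inf I)$. Intervals of small width can be handled by a grid.

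\begin{lemma}\label{lem:grid}
An interval $I$ of finite width within a phase can be covered by $O((1+|I|)/\eps)$ solutions.
\end{lemma}
\begin{proof}
Since a nonempty phase exists, $r$ is unbounded. For $t>0$, let $\mu$ be the largest size with $r(\mu)=t$. A solution that is optimal at $\mu$ has regret at most $t$ on $[0,\mu]$. It therefore covers every $\lambda$ with $t/\alpha\le r(\lambda)\le t$. By \eqref{eq:phase}, the values of $r$ on $I$ form an interval of width at most $|I|+2$. As $\log\alpha\ge\eps$, the claim follows.
\end{proof}

The \emph{core} of $J_s$ is $\{\lambda\in J_s:2\lambda\in J_s\}$. The rest of the phase is an interval of width at most $1$. Let $\X(t)=\{y\in\X:g(y)\le t\}$, and let $\Delta(t)$ be the diameter of $\X(t)$ with respect to $\delta$.

\begin{lemma}\label{lem:local}
Let $\lambda$ be in the core of $J_s$. If $\delta(x,\hat x)\le2s$, then every worst alternative for $x$ at $\lambda$ lies in $\X(8s\lambda)$. Moreover, $s\le\Delta(8s\lambda)\le12s$.
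\end{lemma}
\begin{proof}
From $\rho(2\lambda)\le4s\lambda$ we obtain
\begin{equation}\label{eq:local}
\lambda\delta(\hat x,y)\le2s\lambda+g(y)/2\qquad\text{for all }y\in\X.
\end{equation}
Hence $\lambda\delta(x,y)-g(y)\le4s\lambda-g(y)/2$. This is negative outside $\X(8s\lambda)$, whereas the maximum in \eqref{eq:reg} is nonnegative. By \eqref{eq:local}, all of $\X(8s\lambda)$ is within distance $6s$ of $\hat x$. A worst alternative for $\hat x$ belongs to this set and has distance at least $\sigma(\lambda)\ge s$ from $\hat x$.
\end{proof}

The next lemma shows that only sizes for which $s\lambda$ is close to a gap require many solutions.

\begin{lemma}\label{lem:split}
Suppose that the positive gaps lie in $m$ intervals $[t_i,Qt_i]$. Any $P$ disjoint intervals, each within a core, can be cut into at most $P+2m$ intervals of two kinds, called \emph{quiet} and \emph{active}, with the following properties. Each quiet interval is covered by one solution, and the active intervals have total width at most $m\log(32Q/\eps)$.
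\end{lemma}
\begin{proof}
Call $\lambda\in J_s$ active if $s\lambda\in W=\bigcup_i[t_i/8,4Qt_i/\eps]$, and quiet otherwise. The map that sends $\lambda\in J_s$ to $s\lambda$ is strictly increasing on the union of all phases, and it preserves widths within a phase. So at most $2m$ cuts separate active from quiet sizes, and the bound on the total width holds.

Let $I\subseteq J_s$ be a quiet interval. For no $\lambda\in I$ does a gap lie in $[\eps s\lambda/4,8s\lambda]$. As $I$ is an interval, the set $Y=\X(8s\lambda)=\X(\eps s\lambda/4)$ is the same for all $\lambda\in I$. By \eqref{eq:phase}, the set $Y'=\{x\in Y:\delta(x,\hat x)\le2s\}$ contains every solution that is optimal somewhere in $I$. Put $e(x)=\max_{y\in Y}\delta(x,y)$. By Lemma~\ref{lem:local},
\[ |\reg(x,\lambda)-\lambda e(x)|\le\eps s\lambda/4\le\eps r(\lambda)/2\qquad(x\in Y',\ \lambda\in I). \]
A minimizer of $e$ over $Y'$ therefore covers $I$.
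\end{proof}

\begin{theorem}\label{thm:general}
Let $0<\eps<1$, and suppose that the positive gaps lie in $m$ intervals $[t,2t]$. For every shape, there is a $(1+\eps)$-cover of size $O((m+1)\eps^{-1}\log(2/\eps))$. One can always take $m=O(n\log n)$.
\end{theorem}
\begin{proof}
Outside the critical phases, use $\hat x$. By Lemma~\ref{lem:phases} there are $P=O((m+1)\log(2/\eps))$ critical phases. Apply Lemma~\ref{lem:split} with $Q=2$ to their cores. Apply Lemma~\ref{lem:grid} to the active intervals and to the $P$ intervals outside the cores. In total we use $O((P+m\log(64/\eps))/\eps)$ further solutions. The last claim is Lemma~\ref{lem:scales}(b).
\end{proof}

\paragraph{Application to the shortest path problem.}
Let $\X$ be the set of simple source-sink paths in a directed graph with $M$ arcs. Delete the nodes that cannot be reached from the source, and let $\pi$ be the nominal distance from the source. The gap of a path is the sum of its reduced costs $\hat c_{ij}+\pi_i-\pi_j\ge0$. Lemma~\ref{lem:scales}(a) with $p^*=1$ now allows us to take $m\le M$.

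\begin{corollary}\label{cor:path}
For every shape and $0<\eps<1$, the shortest path problem with $M$ arcs and $\hat c\ge0$ has a $(1+\eps)$-cover of size $O(M\eps^{-1}\log(2/\eps))$.
\end{corollary}

\section{Hyperboxes and Norm Balls}
\label{sec:balls}

In Sections~\ref{sec:upper} and~\ref{sec:lower}, $B$ is a weighted $p$-ball, and $p\in(1,\infty]$ and $\alpha=1+\eps\in(1,\kappa)$ are fixed. Note that $q(\kappa,\alpha)>1$.

\subsection{Upper Bound}
\label{sec:upper}

The grid of Lemma~\ref{lem:grid} uses a new solution whenever $r$ has grown by the factor $\alpha$. A larger step is possible if the slopes of the regret functions lie in a bounded range.

\begin{lemma}\label{lem:slopes}
Let $I$ be an interval of finite width within a phase, and let $a>0$ and $\kappa'>\alpha$. Suppose that for each $\mu\in I$ there is a solution $x_\mu$ with
\begin{equation}\label{eq:slopes}
\reg(x_\mu,\lambda)\le r(\mu)+\begin{cases}a(\lambda-\mu)&\text{for }\lambda\in I,\ \lambda\le\mu,\\ \kappa'a(\lambda-\mu)&\text{for }\lambda\in I,\ \lambda\ge\mu.\end{cases}
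\end{equation}
Then $I$ can be covered by at most $1+(|I|+2)/\log q(\kappa',\alpha)$ solutions.
\end{lemma}
\begin{proof}
We may assume that $I$ is compact, because $I$ is an increasing union of compact intervals and $\X$ has only finitely many subsets. Put $u(\lambda)=r(\lambda)-a\lambda$ and $v(\lambda)=\kappa'a\lambda-r(\lambda)$. Then \eqref{eq:slopes} gives
\[ 0\le\reg(x_\mu,\lambda)-r(\lambda)\le\begin{cases}u(\mu)-u(\lambda)&\text{for }\lambda\le\mu,\\ v(\lambda)-v(\mu)&\text{for }\lambda\ge\mu.\end{cases} \]
In particular, $u$ and $v$ are nondecreasing on $I$.

Start with $\lambda_1=\min I$. Given $\lambda_k$, let $\mu_k$ be the largest point of $I$ with $u(\mu_k)-u(\lambda_k)\le\eps r(\lambda_k)$, and select $x_{\mu_k}$. By monotonicity of $u$ and $r$, it covers $[\lambda_k,\mu_k]$. Let $\lambda_{k+1}$ be the first point $\lambda>\mu_k$ of $I$ with $v(\lambda)-v(\mu_k)=\eps r(\lambda)$. If there is no such point, $x_{\mu_k}$ covers the rest of $I$ and we stop.

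Otherwise $x_{\mu_k}$ covers $[\mu_k,\lambda_{k+1}]$. Also $\mu_k<\max I$, so $u(\mu_k)-u(\lambda_k)=\eps r(\lambda_k)$. Since $(\kappa'-1)r=\kappa'u+v$, we find
\[ (\kappa'-1)\big(r(\lambda_{k+1})-r(\lambda_k)\big)\ge\kappa'\eps\, r(\lambda_k)+\eps\, r(\lambda_{k+1}). \]
This is equivalent to $r(\lambda_{k+1})\ge q(\kappa',\alpha)\,r(\lambda_k)$. By \eqref{eq:phase}, $r$ grows by a factor of at most $2^{|I|+2}$ on $I$, which bounds the number of steps.
\end{proof}

We now show that, apart from $O(n)$ intervals of bounded width, \eqref{eq:slopes} holds in the critical phases with $\kappa'$ arbitrarily close to $\kappa$.

\begin{lemma}\label{lem:upper}
We have $K_p(n,\alpha)\le(\frac12+o(1))\,n\log n/\log q(\kappa,\alpha)$.
\end{lemma}
\begin{proof}
Fix $0<\eta<1/2$ and put $\kappa'=(1+\eta)/(1/\kappa-\eta)$. Implied constants may depend on $p$, $\alpha$ and $\eta$. By Lemma~\ref{lem:phases} there are $O(n)$ critical phases.

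On the core of $J_s$, the function $\Delta(8s\lambda)$ is nondecreasing and takes values in $[s,12s]$. Cut each critical core into $O(1/\eta)$ intervals $J$, on each of which this function stays in a range $[D,(1+\eta)D]$ with $D\ge s$. Call $I=\{\lambda\in J:\eta\lambda/8\in J\}$ the \emph{steady part} of $J$. The interval $J\setminus I$ has width at most $\log(8/\eta)$. By Lemma~\ref{lem:grid}, $\hat x$ and $O(n)$ further solutions cover all sizes outside the steady parts.

Consider a steady part $I$. Its definition gives
\[ D\le\Delta(\eta s\lambda)\le\Delta(8s\lambda)\le(1+\eta)D\qquad(\lambda\in I). \]
We verify \eqref{eq:slopes} with $a=(1/\kappa-\eta)D$. Let $x$ be optimal at $\mu\in I$, and let $y$ be a worst alternative for $x$ at $\lambda\in I$. Using the same alternative at $\mu$ shows that
\[ \reg(x,\lambda)\le r(\mu)+(\lambda-\mu)\,\delta(x,y). \]

\noindent\textit{Case 1: $\lambda\ge\mu$.} By \eqref{eq:phase} and Lemma~\ref{lem:local}, both $x$ and $y$ are in $\X(8s\lambda)$. Hence $\delta(x,y)\le(1+\eta)D=\kappa'a$.

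\noindent\textit{Case 2: $\lambda\le\mu$.} Two solutions in $\X(\eta s\lambda)$ have distance at least $D$. By \eqref{eq:kappa}, one of them, say $y'$, satisfies $\delta(x,y')\ge D/\kappa$. As $y$ is a worst alternative,
\[ \lambda\delta(x,y)\ge\lambda\delta(x,y')-g(y')\ge\lambda(D/\kappa-\eta s)\ge\lambda a. \]

So \eqref{eq:slopes} holds on $I$, and thus on each of its subintervals.

Choose $Q$ with $\log Q=\sqrt{\log n}$. By Lemma~\ref{lem:scales}(b), the positive gaps lie in $m\le(\frac12+o(1))n\sqrt{\log n}$ intervals $[t,Qt]$. Apply Lemma~\ref{lem:split} to the $O(n)$ steady parts, and Lemma~\ref{lem:slopes} to the resulting active intervals. The total number of solutions is at most
\[ O(n+m)+\frac{m\log(32Q/\eps)}{\log q(\kappa',\alpha)}\le\Big(\frac12+o(1)\Big)\frac{n\log n}{\log q(\kappa',\alpha)}. \]
Finally, $\kappa'\to\kappa$ as $\eta\to0$.
\end{proof}

\subsection{Lower Bound}
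\label{sec:lower}

We first describe gaps and distances that force a large cover, and then realize them with few variables. Fix $\beta\in(\alpha,\kappa)$ and put
\[ q=q(\kappa,\beta),\qquad u=\frac{\kappa-\beta}{\beta+1},\qquad v=qu=\frac{\kappa\beta-1}{\beta+1},\qquad R=\frac{\kappa+1}{\beta+1}. \]
A direct calculation gives
\begin{equation}\label{eq:const}
1+u=\kappa-v=R,\qquad 1+v=\kappa-u=\beta R,\qquad u+v=\kappa-1.
\end{equation}
The \emph{pattern of length $L$} consists of solutions $x_0,y_0,\dots,x_L,y_L$ with
\[ g(x_0)=0,\qquad g(x_k)=uq^k\quad(k\ge1),\qquad g(y_k)=g(x_k)+vq^k\quad(k\ge0). \]
The \emph{partners} $x_k$ and $y_k$ have distance $\kappa$, and all other pairs of distinct solutions have distance $1$. A solution $x_k$ is a poor choice while $\lambda$ is small compared to its gap. It becomes a poor choice again once its partner turns into a strong alternative.

\begin{example}
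For hyperboxes and $\beta=5/4$ we get $q=2$, $g(x_k)=2^k/3$ and $g(y_k)=2^k$ for $k\ge1$. At $\lambda=2^k$ with $2\le k<L$, the regret of $x_k$ is $\frac43\lambda$. Both $x_{k-1}$ and $x_{k+1}$ have regret $\frac53\lambda$.
\end{example}

\begin{lemma}\label{lem:pattern}
There is an $\eta>0$, independent of $L$, with the following property. If $\X=\{x_0,y_0,\dots,x_L,y_L\}$ and all gaps and distances agree with the pattern up to factors in $[1-\eta,1+\eta]$, then $x_k$ is the only solution that covers $\lambda=q^k$, for $k=1,\dots,L$.
\end{lemma}
\begin{proof}
Choose $0<\eta\le1/3$ with $\beta R-4\eta>\alpha(R+4\eta)$, and let $\lambda=q^k$. We use \eqref{eq:const} and $2u+v+\kappa\le4$. Treating the alternative $y_k$ separately from all others gives
\[ \reg(x_k,\lambda)\le\big(\max\{\kappa-v,\ 1+u\}+4\eta\big)q^k=(R+4\eta)q^k. \]
For $j>k$, the alternative $x_0$ shows that
\[ \reg(x_j,\lambda)\ge(1-\eta)(uq^j+q^k)\ge(1-\eta)(1+v)q^k. \]
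For $j<k$, the alternative $y_j$ shows that
\[ \reg(x_j,\lambda)\ge\kappa q^k-vq^j-4\eta q^k\ge(\kappa-u-4\eta)q^k. \]
For every $j$ we have $g(y_j)\ge g(x_j)$, because $v\ge u$ and $\eta\le1/3$. So the alternative $x_j$ shows that $\reg(y_j,\lambda)\ge(1-\eta)\kappa q^k$. Each of these three lower bounds is at least $(\beta R-4\eta)q^k$, which exceeds $\alpha\,\reg(x_k,\lambda)$.
\end{proof}

To realize the gaps, we need subset sums that approximate every number in a very long range and use only few coordinates. We adapt Goldmann's construction (see \cite{GGJ17}). Write $w(T)=\sum_{i\in T}w_i$.

\begin{lemma}\label{lem:fourier}
Consider $t\ge1$ disjoint blocks of $b=2^\nu$ coordinates each, with $\nu$ large. There are weights $w\in\R^{tb}$ and a number $Z$ with $\log Z=(\frac12-o(1))\,tb\nu$ such that for every real $z\in[1,Z]$, some subset $T$ of a single block satisfies $w(T)=(1+O(1/\nu))\,z$. The error terms refer to $\nu\to\infty$ and are uniform in $t$ and $z$.
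\end{lemma}
\begin{proof}
Identify each block with $\{-1,1\}^\nu$. Let $h=\lceil\nu/2-\nu^{2/3}\rceil$ and $\Gamma=2^{h-1}/\nu$. List all pairs of a block and a set $A\subseteq\{1,\dots,\nu\}$ with $|A|\ge h$, in order of nondecreasing $|A|$. Number them $i=0,\dots,F-1$. By Chebyshev's inequality, $F=(1-o(1))tb$. Let $\chi_i(\xi)=\prod_{l\in A_i}\xi_l$ on the block of pair $i$, and let $\chi_i=0$ on the other blocks. Define
\[ w=\frac{2^{h-\nu}}{\nu}\sum_{i=0}^{F-1}\Gamma^i\chi_i,\qquad Z=\Gamma^F. \]
Then $\log Z$ has the stated size.

Let $z\in[\Gamma^i,\Gamma^{i+1}]$ and $j=\lfloor\nu z/\Gamma^i\rfloor$, so that $\nu\le j\le2^{h-1}$. Fixing the entries in $A_i$ divides the set $\{\chi_i=1\}$ into $2^{|A_i|-1}$ subcubes with $2^{\nu-|A_i|}$ elements each. Let $T$ be a union of $j2^{|A_i|-h}$ of them. Then $\chi_i(T)=|T|=j2^{\nu-h}$.

For $i'>i$ we have $\chi_{i'}(T)=0$. Indeed, either pair $i'$ belongs to another block, or $A_{i'}$ contains an index outside $A_i$. In the latter case, flipping this entry preserves $T$ and reverses the sign of $\chi_{i'}$. For $i'<i$ we have $|\chi_{i'}(T)|\le|T|$. Hence $w(T)$ equals $j\Gamma^i/\nu$ up to a relative error of at most $1/(\Gamma-1)$. Finally, $(1-1/\nu)z\le j\Gamma^i/\nu\le z$.
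\end{proof}

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$ and $\kappa=2^{1-1/p}$. If $\alpha\ge\kappa$, then $K_p(n,\alpha)=1$. If $p$ and $1<\alpha<\kappa$ are fixed and $n\to\infty$, then
\[ K_p(n,\alpha)=\Big(\frac12+o(1)\Big)\frac{n\log n}{\log\frac{\kappa\alpha-1}{\kappa-\alpha}}. \]
The lower bound holds for $d=(1,\dots,1)$ as well as for $d=\hat c>0$, even if only the sizes $\lambda\in[0,1]$ have to be covered.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:nominal} and~\ref{lem:upper}, only the lower bound remains. Let $\ell=\lfloor n/\log n\rfloor$, and let $b=2^\nu$ be the largest power of two not exceeding $n/\log^2n$. Reserve $2\ell$ \emph{code} coordinates and $b$ \emph{padding} coordinates. From the others, form $t=\lfloor(n-2\ell-b)/b\rfloor$ blocks of size $b$. Leftover coordinates are zero in all solutions.

Take $w$ and $Z$ from Lemma~\ref{lem:fourier}, and extend $w$ by zeros. Since $tb=(1-o(1))n$ and $\nu=(1-o(1))\log n$,
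\[ L:=\Big\lfloor\frac{\log(Z/2)}{\log q}\Big\rfloor=\Big(\frac12-o(1)\Big)\frac{n\log n}{\log q}. \]
We define $\X=\{x_0,y_0,\dots,x_L,y_L\}$ on the three kinds of coordinates.

\emph{Blocks.} After division by $v$, the positive gaps of the pattern lie in $[1,2q^L]\subseteq[1,Z]$. For each solution $x\ne x_0$, let $T_x$ be a set from Lemma~\ref{lem:fourier} whose weight approximates this quotient. Let $T_{x_0}=\emptyset$. On the blocks, $x$ is the incidence vector of $T_x$.

\emph{Padding.} The solution $x$ has $b-|T_x|$ ones among the padding coordinates.

\emph{Code.} Choose $a_0,\dots,a_L\in\{0,1\}^\ell$ whose pairwise Hamming distances differ from $\ell/2$ by at most $\ell^{2/3}$. Such vectors exist for large $n$: by Hoeffding's inequality, independent uniform vectors fail with probability at most $(L+1)^2\exp(-2\ell^{1/3})<1$. On the code coordinates, $x_k$ equals $(a_k,\mathbf 1-a_k)$ and $y_k$ equals $(\mathbf 1-a_k,a_k)$.

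Set $\hat c=\mathbf 1+\tau w$, where $\tau>0$ and $\tau\|w\|_\infty\le1/n$. Every solution has exactly $\ell+b$ ones. So $x_0$ is the unique nominal solution, and $g(x)=\tau w(T_x)$. The gaps are thus $(1+o(1))\tau/v$ times those of the pattern.

On the code coordinates, partners have Hamming distance $2\ell$, and all other pairs have Hamming distance within $2\ell^{2/3}$ of $\ell$. The other coordinates contribute at most $2b=o(\ell)$. For both choices of $d$, the distances are therefore $(1+o(1))\ell^{1/p^*}$ times those of the pattern. All error terms are uniform over the solutions.

By \eqref{eq:reg}, scaling all gaps or all distances only rescales $\lambda$ and the regret. For large $n$, Lemma~\ref{lem:pattern} shows that $x_k$ is the only solution that covers $\lambda_k=\tau q^k/(v\ell^{1/p^*})$, for $k=1,\dots,L$. Decreasing $\tau$ if necessary, we have $\lambda_L\le1$. Every $\alpha$-cover thus has at least $L$ elements. As $\beta>\alpha$ was arbitrary and $q(\kappa,\cdot)$ is continuous, the theorem follows.
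\end{proof}

\noindent
\textbf{Remark:} The set $\X$ above is an explicit list of $O(n\log n)$ vectors, so the regret problem for each fixed $\lambda$ is easy. Large numbers, on the other hand, cannot be avoided. For integer costs of at most $C$, Theorem~\ref{thm:general} applies with $m\le1+\log(nC)$.

\paragraph{Application to the shortest path problem.}
By Corollary~\ref{cor:path}, the logarithmic factor disappears for shortest paths. A chain of Braess graphs shows that the linear bound cannot be improved. For $p=\infty$ the instance has proportional growth, so one path solves its min-max version for all sizes.

\begin{theorem}\label{thm:path}
Let $p\in(1,\infty]$, $1<\alpha<\kappa$ and $L\ge1$. There is a shortest path instance on a planar acyclic graph with $5L$ arcs, with a weighted $p$-ball given by $d=\hat c>0$, in which at least $L+1$ paths are needed to cover $[0,1]$.
\end{theorem}
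\begin{proof}
Let $H$ be large. For $k=1,\dots,L$ put $W_k=H^k$, $\lambda_k=H^{2(k-L)}$ and $\gamma_k=\lambda_k/H$. Gadget $k$ leads from node $z_{k-1}$ to node $z_k$ and has two inner nodes $a_k$ and $b_k$. Its arcs have the following costs.
\[ \begin{array}{c|ccccc}
\text{arc}&(z_{k-1},a_k)&(a_k,z_k)&(z_{k-1},b_k)&(b_k,z_k)&(a_k,b_k)\\ \hline
\hat c&W_k&W_k&(1+\gamma_k)W_k&W_k&\gamma_kW_k
\end{array} \]
The source is $z_0$ and the sink is $z_L$. A path crosses gadget $k$ on the \emph{upper} route through $a_k$ only, on the \emph{lower} route through $b_k$ only, or on the \emph{zigzag} route through both. The upper route adds nothing to the gap, and each of the other two adds $\gamma_kW_k$. As $H\to\infty$, the upper and lower routes have distance $(\kappa^2+o(1))W_k$. The zigzag route has distance $(\kappa+o(1))W_k$ from each of them.

Let $\lambda=\lambda_k$. Suppose that a path does not use the upper route in some gadget $j>k$. Its regret is at least its gap, hence at least $H^2\lambda_kW_k$. Switching to the upper route lowers its gap by $\gamma_jW_j\ge H\lambda_kW_j$ and changes its distance to any other path by at most $6W_j$. For $H>6$, such a path is therefore never a worst alternative.

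For the remaining paths, the gaps are $o(\lambda_kW_k)$, and the gadgets before $k$ contribute $o(W_k)$ to distances. Such a path has regret $(\kappa+o(1))\lambda_kW_k$ if it uses the zigzag route in gadget $k$, and $(\kappa^2+o(1))\lambda_kW_k$ otherwise. For large $H$, a path that covers $\lambda_k$ must thus use the zigzag route in gadget $k$ and the upper route in all later gadgets. This requires $L$ different paths. To cover $\lambda=0$, we also need the path that uses only upper routes.
\end{proof}

\subsection{Ellipsoidal Norm}

Let $B=\{c:c^t\Sigma^{-1}c\le1\}$ with $\Sigma$ positive definite, so that $\delta(x,y)^2=(x-y)^t\Sigma(x-y)$. Regret problems with one such set of fixed size are studied in \cite{CG17}. For diagonal $\Sigma$, one solution achieves the factor $\sqrt2$. With correlations, the threshold returns to $2$.

\begin{theorem}\label{thm:ell}
Fix $1<\alpha<2$. For ellipsoidal shapes, the worst-case size of a smallest $\alpha$-cover is $\Theta(n\log n)$ in general and $\Theta(M)$ for the shortest path problem.
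\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:general} and Corollary~\ref{cor:path}. For the lower bounds, we first let $B$ be the segment from $-w$ to $w$. Then $\delta(x,y)=|w^tx-w^ty|$, and we call $w^tx$ the \emph{position} of $x$.

Let $H$ be a large constant. Consider a solution $x_0$ of level $0$, with position and gap zero, and solutions $x_k,y_k$ of levels $k=1,\dots,L$. The positions of $x_k$ and $y_k$ are $H^k$ and $2H^k$, and both have gap $H^{3k}$. We allow relative errors of $1/H$ in all these values.

Let $\lambda=H^{2k+1}$, and measure regret in units of $H^{3k+1}$. A solution of level $j>k$ has regret at least $H^2/2$. Its distance to any solution of level at most $k$ is at most $3H^j$, and $3\lambda H^j\le3H^{3j-1}$ is smaller than its gap. So it is not a worst alternative for those solutions. On the levels up to $k$, all gaps are $O(1/H)$ units. Hence $x_k$ has regret at most $1+O(1/H)$. The alternative $x_0$ gives $y_k$ a regret of at least $2-O(1/H)$, and the alternative $y_k$ does the same for all solutions of lower level. The implied constants are absolute. If $H$ is large enough in terms of $\alpha$, only $x_k$ covers $\lambda$, and every $\alpha$-cover has at least $L$ elements.

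This conclusion rests on finitely many strict inequalities. It therefore remains valid for the ellipsoid with $\Sigma=ww^t+\tau I$ if $\tau>0$ is small.

For the shortest path problem, realize these positions and gaps by $2L+1$ parallel arcs. For general $\X$, let $b$ be a power of two in $(n/8,n/4]$, and take two blocks of size $b$. Apply Lemma~\ref{lem:fourier} with $t=1$ to each. This gives weights $w$ on the first block and $w'$ on the second, which we extend by zeros. For large $n$, subsets of the first block realize the positions and subsets of the second realize the gaps, with $L=\lfloor\log Z/(3\log H)\rfloor=\Omega(n\log n)$. Use $2b$ padding coordinates to give all solutions the same number of ones, and set $\hat c=w'+\|w'\|_\infty\mathbf 1\ge0$.
\end{proof}

\section{Conclusion and Further Research}
\label{sec:con}

For variable-sized min-max regret with hyperboxes, one solution achieves the factor $2$, while every fixed factor between $1$ and $2$ requires $\Theta(n\log n)$ solutions in the worst case. We determined the leading constant, also for weighted $p$-balls below their threshold $\kappa$. Proportional, constant and arbitrary growth, which lead to very different bounds for the min-max criterion, have the same worst case here to first order.

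Several questions remain open. We do not know the leading constant for general ellipsoids or for shortest paths. Our lower bounds for shortest paths do not apply to constant growth. It would also be of interest to know whether a polynomially solvable standard problem, such as minimum cut, needs a superlinear number of solutions.

\end{document}
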